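\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\matH}{\mat{H}}
\newcommand{\matU}{\mat{U}}
\newcommand{\matB}{\mat{B}}
\newcommand{\matI}{\mat{I}}
\newcommand{\matJ}{\mat{J}}
\newcommand{\matR}{\mat{R}}
\newcommand{\matV}{\mat{V}}
\newcommand{\matW}{\mat{W}}
\newcommand{\vecv}{\mat{v}}
\newcommand{\gap}{\Delta}
\newcommand{\qcost}{\mathcal{C}}
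\newcommand{\QENC}{\mathsf{QENC}}
\newcommand{\QCOMP}{\mathsf{QCOMP}}

\title{Spectral Gaps with Quantum Comparison Queries:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carrera Vazquez and Sobczyk gave a quantum algorithm that approximates the $k$-th spectral gap $\gap_k>0$ of a block-encoded $N\times N$ Hermitian matrix, and its midpoint, to within $\epsilon\gap_k$, with no prior knowledge of the spectrum. We prove their theorem, in their model, with a simpler algorithm. The analysis relies on two outside results, Weyl's inequality and the Fej\'er--Riesz theorem. One step-polynomial construction is used twice, first on the matrix and then on the resulting trace. This compares any chosen eigenvalue with any threshold, and a single bisection loop does the rest. Random initial states, singular value estimation and amplitude estimation are not needed. The bound also improves. For a block-encoding with scaling factor $a$ and $b$ ancillas, the algorithm succeeds with probability at least $1-\delta$ within $O\big(\frac{aN}{\epsilon\gap_k}\log (N)\log\frac{a}{\epsilon\gap_k\delta}\big)$ queries, on $O(\log N+b)$ qubits.
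\end{abstract}

\section{Introduction}

Many computations with a Hermitian matrix need only the location and the width of one gap in its spectrum. Examples are the choice of a splitting point in a divide-and-conquer eigensolver, and the separation of occupied from unoccupied states in electronic structure. The task can be stated as follows.

\begin{problem}[Spectral gap and midpoint]\label{problem:gap}
Let $\lambda_1\geq\dots\geq\lambda_N$ be the eigenvalues of a Hermitian matrix $\matH$. Fix $k\in[N-1]$ with $\gap_k:=\lambda_k-\lambda_{k+1}>0$, and put $\mu_k:=(\lambda_k+\lambda_{k+1})/2$. From $\matH$, $k$ and $\epsilon\in(0,1)$ alone, find numbers
\begin{equation}\label{eq:goal}
\begin{aligned}
\widetilde\lambda_k&\in[\lambda_k-\epsilon\gap_k/2,\ \lambda_k],
&\qquad
\widetilde\lambda_{k+1}&\in[\lambda_{k+1},\ \lambda_{k+1}+\epsilon\gap_k/2],\\
\widetilde\mu_k&\in\mu_k\pm\epsilon\gap_k/2,
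&
\widetilde\gap_k&\in(1\pm\epsilon)\gap_k.
\end{aligned}
\end{equation}
\end{problem}

The main theorem of Carrera Vazquez and Sobczyk \cite[Theorems 1.1 and 3.1]{CVS} bounds the quantum complexity of this problem. Our aim is a short and self-contained proof of the same guarantees and resource bounds, by means of a different algorithm.

\subsection{Existing algorithms and complexity bounds}

Classically, the problem can be solved in matrix multiplication time, up to polylogarithmic factors \cite{Sobczyk}. In the quantum setting, suppose that $\|\matH\|\leq1/2$, and that a block-encoding of $\matH$ with scaling factor $a$, $b$ ancillas and error $\epsilon_{\rm enc}$ takes $\qcost(\matU_{\matH};\epsilon_{\rm enc})$ gates. The theorem of \cite{CVS} gives \eqref{eq:goal} with probability at least $1-\delta$ and total complexity
\begin{equation}\label{eq:old}
O\left(\left[N^2+N\cdot\frac{a^2b\,\qcost(\matU_{\matH};\epsilon_1)}{\epsilon^2\gap_k^2}\right]
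\polylog(N,a,\epsilon^{-1},\gap_k^{-1},\delta^{-1})\right),
\qquad
\epsilon_1\in\Theta\left(\frac{\epsilon^2\gap_k^2}{a^2N}\right).
\end{equation}
Their algorithm scans grids of thresholds, in a coarse phase and a fine phase. It counts exactly the eigenvalues below a threshold by estimating the trace of a matrix sign function. An exact count requires the threshold to be far from the spectrum. This is certified by a smallest singular value computation, which in turn requires a ground energy algorithm and a specially designed random initial state. We know of no other proof of the theorem for general $k$.

The closest methods to ours concern the edge of the spectrum. Lin and Tong \cite{LT} find the ground energy by bisection, with a test that may answer either way near the threshold. Dong, Lin and Tong \cite{DLT} call this \emph{fuzzy bisection}, and they replace the usual amplitude estimation in the test by a second polynomial transformation. We use both ideas. Kerzner et al.\ \cite{Kerzner} find the smallest eigenvalue starting from a maximally entangled state, and Connolly, Herbert and Sorci \cite{CHS} bisect for the second singular value of a Markov chain. Heidari et al.\ \cite{HMTZ}, following the bandit algorithm of \cite{WYLC}, locate the gap above the ground state up to a constant factor by shrinking intervals around two eigenvalues. Our search loop has the same form. Away from the edge, searches driven by quantum counting or amplitude estimation appear in selection from a list \cite{NW} and in the choice of singular value thresholds \cite{BLZ}.

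\subsection{Contributions and methodology}

Our algorithm has three steps.
\begin{enumerate}
\item Apply to the matrix a polynomial that steps from $0$ to $1$ at a threshold $x$.
\item Apply to the trace of the result a polynomial that steps from $0$ to $1$ at $j-\frac12$, and measure. This compares $\lambda_j$ with $x$.
\item Use such comparisons to shrink intervals around $\lambda_k$ and $\lambda_{k+1}$, until they are short relative to the distance between them.
\end{enumerate}
The matrix is accessed as in \cite{CVS}.

\begin{definition}[Block-encoding]
The \emph{block} of a unitary $\matU$ acting on $b\geq1$ ancilla qubits and $s\geq 0$ system qubits is
$[\matU]:=(\bra{0^b}\otimes\matI)\,\matU\,(\ket{0^b}\otimes\matI)$.
If $\matH$ has size $N=2^s$, $a\geq\|\matH\|$ and $\|\matH-a[\matU]\|\leq\epsilon_{\rm enc}$, then $\matU$ is an \emph{$(a,b,\epsilon_{\rm enc})$-block-encoding} of $\matH$.
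\end{definition}

\begin{theorem}[Informal, see Theorem \ref{theorem:main}]
In the model of Section \ref{section:model}, with probability at least $1-\delta$, Algorithm \ref{algorithm:gap} solves Problem \ref{problem:gap} on $O(\log N+b)$ qubits with total complexity
\[
O\left(\Big(\qcost\big(\matU_{\matH};\tfrac{\epsilon\gap_k}{48}\big)+b\Big)\cdot
\frac{aN}{\epsilon\gap_k}\log(N)\log\frac{a}{\epsilon\gap_k\delta}\right).
\]
\end{theorem}

Compared with \eqref{eq:old}, the additive $N^2$ disappears and the dependence on $a/(\epsilon\gap_k)$ becomes linear. Corollary \ref{corollary:old} checks that the itemized bounds of \cite{CVS} follow too, under the normalization $a=\Omega(1)$ that is implicit there. Two observations make the proof short.

\subsubsection*{Comparisons instead of exact counts}
Bisection only needs to distinguish $\lambda_j>x+\eta$ from $\lambda_j<x-\eta$. Let $f$ take values in $[0,1]$ and be close to a step at $x$ outside the window $x\pm\eta$. In the first case $\sum_if(\lambda_i)$ is at least about $j$, and in the second it is at most about $j-1$. This holds \emph{however many eigenvalues lie in the window}. So thresholds need not avoid the spectrum, and the singular value test, the random state and the grids are all unnecessary. Moreover, the encoding error now enters only through eigenvalues, so Weyl's inequality replaces the perturbation theory of the sign function.

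\subsubsection*{One subroutine, used twice}
The normalized trace of a block is itself a $1\times1$ block. The circuit that thresholds the matrix therefore also thresholds its trace, with any desired failure probability. A comparison is one circuit, measured once, with no trace estimation or majority vote. We construct the polynomial and the circuit from scratch, so the proof imports no quantum algorithm.

\subsection{Notation}

Matrices and vectors are bold, $\|\cdot\|$ is the spectral norm, and $\re\mat{A}:=(\mat{A}+\mat{A}^\dagger)/2$. Logarithms have base two, and in asymptotic bounds they are taken to be at least one. We use two classical facts.
\begin{itemize}
\item \emph{Weyl's inequality} \cite[Corollary III.2.6]{Bhatia}. The $j$-th largest eigenvalues of two Hermitian matrices $\mat{A}$ and $\mat{A}'$ differ by at most $\|\mat{A}-\mat{A}'\|$.
\item \emph{The Fej\'er--Riesz theorem} \cite[\S53]{RN}. A nonnegative trigonometric polynomial in $\theta$ of degree at most $n$ equals $|q(e^{i\theta})|^2$ for some complex polynomial $q$ of degree at most $n$.
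\end{itemize}

\subsection{Model of computation}\label{section:model}

The model is that of \cite{CVS}. The size is $N=2^s\geq2$, and a subroutine $\QENC_{a,b}(\matH,\epsilon_{\rm enc})$ supplies an $(a,b,\epsilon_{\rm enc})$-block-encoding of $\matH$ for any requested error, with $a$ and $b$ known. Its gate count $\qcost(\matU_{\matH};\epsilon_{\rm enc})\geq1$ is nonincreasing in $\epsilon_{\rm enc}$. A \emph{query} to a unitary is one use of it or its inverse, possibly controlled. \emph{Elementary gates} are arbitrary one- and two-qubit gates. As in \cite{CVS}, we count queries, gates and qubits, and not the classical work of writing down the circuits. Adding a control to a circuit increases its size by a constant factor. The reflection about $\ket{0^n}$ takes $O(n)$ gates and $O(n)$ scratch qubits, which are returned to zero and omitted from the notation.

\subsection{Outline}

Section \ref{section:subroutines} builds the comparison circuit, and Section \ref{section:main} proves the main theorem. Section \ref{section:qram} specializes it to QRAM, and Section \ref{section:conclusion} concludes.

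\section{Main Subroutines}\label{section:subroutines}

The first two lemmas below are known. We include their proofs so that the whole argument is visible.

\subsection{A step polynomial}

Polynomial steps of the following degree are standard \cite{GSLW}. We obtain one by integrating a kernel of Jackson's type.

\begin{lemma}\label{lemma:step}
Let $t\in[-1,1]$, $w\in(0,1]$ and $\xi\in(0,1/2]$. There is a polynomial $f:[-1,1]\to[0,1]$ of degree $O(w^{-1}\log(1/\xi))$ with $f(x)\leq\xi$ for $x\leq t-w$ and $f(x)\geq1-\xi$ for $x\geq t+w$. We call it a \emph{$(t,w,\xi)$-step}.
\end{lemma}
\begin{proof}
Let $m$ be the least odd integer with $m\geq8/w$, and let $\ell=\lceil\log(1/\xi)\rceil$. Define
\[
K(y)=\left(\frac{\sin(m\arcsin y)}{y}\right)^{2\ell},
\qquad Z=\int_{-1}^1K(y)\,dy,
\qquad f(x)=\frac1Z\int_{-1}^{(x-t)/2}K(y)\,dy.
\]
Since $m$ is odd, $\sin(m\arcsin y)$ is an odd polynomial of degree $m$. Hence $K$ is an even nonnegative polynomial, and $f$ is a polynomial of degree at most $2\ell m$ that maps $[-1,1]$ into $[0,1]$.

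For $0<y\leq1/m$ we have $my\leq m\arcsin y\leq\pi/2$, so $\sin(m\arcsin y)\geq\sin(my)\geq my/2$. Thus $Z\geq\frac2m(m/2)^{2\ell}=(m/2)^{2\ell-1}$. Using also $K(y)\leq y^{-2\ell}$, we get
\[
\frac1Z\int_{w/2}^1K(y)\,dy\leq\frac{(2/w)^{2\ell-1}}{(m/2)^{2\ell-1}}\leq2^{-(2\ell-1)}\leq\xi.
\]
The left side bounds $1-f(x)$ for $x\geq t+w$. As $K$ is even, it also bounds $f(x)$ for $x\leq t-w$.
\end{proof}

\subsection{Applying a polynomial to a block}

The next lemma combines qubitization \cite{LC} with the signal processing of Motlagh and Wiebe \cite{MW}; see also \cite{Haah,Sunderhauf}.

\begin{lemma}\label{lemma:poly}
Let $\matU$ be a unitary with $b$ ancillas, and let $f:[-1,1]\to[0,1]$ be a polynomial of degree $d\geq1$. There is a circuit $\matU_f$ with $b+2$ ancillas, made of $O(d)$ queries to $\matU$ and $O(bd)$ elementary gates, such that $[\matU_f]=f(\re[\matU])$.
\end{lemma}
\begin{proof}
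Write $\matB=\re[\matU]$. Add one qubit and set
\[
\matV=\ket0\!\bra1\otimes\matU+\ket1\!\bra0\otimes\matU^\dagger,\quad
\matJ=\ket{+}\ket{0^b}\otimes\matI,\quad
\matR=2\matJ\matJ^\dagger-\matI,\quad
\matW=\matR\matV.
\]
Here $\matV$ and $\matR$ are Hermitian unitaries, $\matR\matJ=\matJ$, and $\matJ^\dagger\matV\matJ=\matB$. Therefore
\[
(\re\matW)\matJ=\tfrac12(\matR\matV+\matV\matR)\matJ=\tfrac12(\matR+\matI)\matV\matJ=\matJ\matB,
\]
and so $\matJ^\dagger f(\re\matW)\matJ=f(\matB)$. It remains to implement $f(\re\matW)$.

The polynomial $p(z)=z^df\big((z+z^{-1})/2\big)$ has degree $2d$, and $|p|\leq1$ on the unit circle. By the Fej\'er--Riesz theorem, some polynomial $q$ of degree at most $2d$ satisfies $|p|^2+|q|^2=1$ there. We claim that every polynomial $\vecv(z)=\sum_{i=0}^n\vecv_iz^i$ with $\vecv_i\in\mathbb{C}^2$ and unit norm on the circle factors as
\begin{equation}\label{eq:factor}
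\vecv(z)=\mat{G}_n\mat{D}(z)\,\mat{G}_{n-1}\mat{D}(z)\cdots\mat{G}_1\mat{D}(z)\,\mat{G}_0\ket0,
\qquad \mat{D}(z)=\diag(1,z),
\end{equation}
with $2\times2$ unitaries $\mat{G}_i$. This is clear for $n=0$. For $n\geq1$, the coefficient of $z^n$ in the identity $\sum_{i,j}\vecv_i^\dagger\vecv_jz^{j-i}=1$ gives $\vecv_0^\dagger\vecv_n=0$. So there is a unitary $\mat{G}_n$ with $\mat{G}_n^\dagger\vecv_0\in\mathbb{C}\ket0$ and $\mat{G}_n^\dagger\vecv_n\in\mathbb{C}\ket1$. Then $\mat{D}(z)^{-1}\mat{G}_n^\dagger\vecv(z)$ is a polynomial of degree at most $n-1$ with unit norm on the circle, and the claim follows by induction.

Take $\vecv=(p,q)^\top$ and $n=2d$. Run the gates of \eqref{eq:factor} on a second new qubit, replacing each $\mat{D}(z)$ by $\matW$ controlled on that qubit. On an eigenspace of $\matW$ with eigenvalue $z$, the controlled gate acts as $\mat{D}(z)$. Hence the block of this circuit with respect to the new qubit is $p(\matW)=\matW^df(\re\matW)$. Append $\matW^{-d}$, and conjugate by a Hadamard gate on the first new qubit. The resulting circuit $\matU_f$ has block $\matJ^\dagger f(\re\matW)\matJ=f(\matB)$. It uses $\matW^{\pm1}$ a total of $3d$ times, each at a cost of two queries and $O(b)$ gates.
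\end{proof}

\subsection{Comparing an eigenvalue with a threshold}

We now use each lemma twice. Between the two uses, a maximally entangled state turns a block into its normalized trace, as in \cite{Rall,CVS}. No assumption is made on the distance from the threshold to the spectrum.

\begin{lemma}[$\QCOMP$]\label{lemma:comp}
Let $j\in[N]$, $x\in[-a,a]$, $\eta\in(0,a]$ and $\delta\in(0,1)$, and let $\matU$ be an $(a,b,\eta/2)$-block-encoding of the Hermitian matrix $\matH$. There is a quantum subroutine that returns a sign $\sigma\gets\QCOMP(\matU,j,x,\eta,\delta)$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:correct}
\sigma\cdot(\lambda_j-x)\geq-\eta.
\end{equation}
Its costs are:
\begin{enumerate}
\item Queries to $\matU$: $O\big(\frac{aN}{\eta}\log(N)\log\frac1\delta\big)$,
\item Number of qubits: $O(\log N+b)$,
\item Other elementary gates: $O\big(b\,\frac{aN}{\eta}\log(N)\log\frac1\delta\big)$.
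\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta_1\geq\dots\geq\beta_N$ be the eigenvalues of $\matB=\re[\matU]$, which lie in $[-1,1]$. Since $\matH-a\matB=\re(\matH-a[\matU])$ has norm at most $\eta/2$, Weyl's inequality gives $|\lambda_j-a\beta_j|\leq\eta/2$. By Lemma \ref{lemma:step}, choose
\[
\text{an }\Big(\frac xa,\frac{\eta}{2a},\frac1{4N}\Big)\text{-step }f
\qquad\text{and a }\Big(\frac{j-1/2}{N},\frac1{4N},\frac\delta2\Big)\text{-step }g.
\]

\emph{The circuit.} Lemma \ref{lemma:poly} gives $\matU_f$, with block $f(\matB)$. Add a second $s$-qubit register, and let $\mat{E}$ be the circuit of $s$ Hadamard and $s$ CNOT gates that maps $\ket{0^{2s}}$ to $\ket\Phi=N^{-1/2}\sum_i\ket i\ket i$. Put $\mat{T}=(\matI\otimes\mat{E}^\dagger)(\matU_f\otimes\matI)(\matI\otimes\mat{E})$, and regard all of its $b+2+2s$ qubits as ancillas. Its block is then the number
\[
\tau:=[\mat{T}]=\bra\Phi f(\matB)\otimes\matI\ket\Phi=\frac1N\sum_{i=1}^Nf(\beta_i)\in[0,1].
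\]
A second use of Lemma \ref{lemma:poly} gives $\mat{T}_g$, with block $g(\tau)$. Run $\mat{T}_g$ on the all-zero state and measure every qubit. Return $+1$ if all outcomes are zero, which has probability $g(\tau)^2$, and return $-1$ otherwise.

\emph{Correctness.} If $|\lambda_j-x|\leq\eta$, both signs satisfy \eqref{eq:correct}. Two cases remain.
\begin{itemize}
\item If $\lambda_j>x+\eta$, then $\beta_1,\dots,\beta_j\geq\frac xa+\frac\eta{2a}$. Since $f\geq0$, we get $N\tau\geq j(1-\frac1{4N})\geq j-\frac14$. So $+1$ is returned with probability $g(\tau)^2\geq(1-\delta/2)^2\geq1-\delta$.
\item If $\lambda_j<x-\eta$, then $\beta_j,\dots,\beta_N\leq\frac xa-\frac\eta{2a}$. Since $f\leq1$, we get $N\tau\leq j-1+\frac N{4N}=j-\frac34$. So $+1$ is returned with probability $g(\tau)^2\leq\delta$.
\end{itemize}

\emph{Cost.} The degree of $f$ is $O(\frac a\eta\log N)$, so $\mat{T}$ takes $O(\frac a\eta\log N)$ queries and $O(b\frac a\eta\log N)$ gates. The circuit $\mat{T}_g$ uses $\mat{T}$ a total of $O(N\log\frac1\delta)$ times, with $O(b+\log N)$ further gates per use. It acts on $b+4+2s$ qubits and $O(b+s)$ scratch qubits.
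\end{proof}

\section{Main algorithm}\label{section:main}

Algorithm \ref{algorithm:gap} keeps an interval $x_j\pm r$ around each of $\lambda_k$ and $\lambda_{k+1}$. It stops when the intervals are short relative to the distance between them, and returns their inner endpoints. It needs no lower bound on $\gap_k$. As in \cite{CVS}, the running time is bounded on the event that the subroutine calls succeed.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Statex \textbf{Input:} Hermitian $\matH$, accessed through $\QENC_{a,b}$; $k\in[N-1]$; $\epsilon,\delta\in(0,1)$.
\Statex \textbf{Output:} Values satisfying \eqref{eq:goal} with probability at least $1-\delta$, if $\gap_k>0$.
\State $r\gets a$, \ $x_k\gets0$, \ $x_{k+1}\gets0$
\While{$4r>\epsilon\,(x_k-x_{k+1}-2r)$}
  \State $\matU\gets\QENC_{a,b}(\matH,r/6)$
  \For{$j=k,k+1$}
    \State $x_j\gets x_j+\frac r3\cdot\QCOMP\big(\matU,j,x_j,\frac r3,\frac{\delta r}{6a}\big)$
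  \EndFor
  \State $r\gets2r/3$
\EndWhile
\State $\widetilde\lambda_k\gets x_k-r$, \ $\widetilde\lambda_{k+1}\gets x_{k+1}+r$
\State \Return $\widetilde\lambda_k$, \ $\widetilde\lambda_{k+1}$, \ $\widetilde\mu_k\gets(\widetilde\lambda_k+\widetilde\lambda_{k+1})/2$, \ $\widetilde\gap_k\gets\widetilde\lambda_k-\widetilde\lambda_{k+1}$
\end{algorithmic}
\caption{The $k$-th gap, its endpoints and its midpoint, by comparison queries.}
\label{algorithm:gap}
\end{algorithm}

\begin{theorem}\label{theorem:main}
Let $\matH$ be a Hermitian matrix of size $N=2^s$, accessed as in Section \ref{section:model}. Let $k\in[N-1]$ satisfy $\gap_k>0$, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm \ref{algorithm:gap} returns values satisfying \eqref{eq:goal}, requests no encoding error smaller than $\epsilon\gap_k/48$, and has the following costs:
\begin{enumerate}
\item Queries to block-encodings of $\matH$: $O(Q)$, where
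$\displaystyle Q:=\frac{aN}{\epsilon\gap_k}\log(N)\log\frac{a}{\epsilon\gap_k\delta}$,
\item Number of qubits: $O(\log N+b)$,
\item Other elementary gates: $O(bQ)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Each round preserves $|x_j|\leq a-r$, so every call meets the hypotheses of Lemma \ref{lemma:comp}. The radii are $r=a(2/3)^i$ for $i\geq0$. Hence some call violates \eqref{eq:correct} with probability at most $2\sum_{i\geq0}\frac\delta6(2/3)^i=\delta$. Assume that none does.

We claim that $|\lambda_j-x_j|\leq r$ for $j=k,k+1$ whenever the loop condition is tested. Initially this holds because $\|\matH\|\leq a$. If it holds before a call that returns $\sigma$, then $\sigma(\lambda_j-x_j)\in[-r/3,r]$ by \eqref{eq:correct}. So $\lambda_j$ is within $2r/3$ of the new centre $x_j+\sigma r/3$, as claimed. In particular,
\begin{equation}\label{eq:bracket}
\gap_k-4r\leq x_k-x_{k+1}-2r\leq\gap_k.
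\end{equation}

By the left inequality, a round is executed only if $4r>\epsilon(\gap_k-4r)$, which forces $r>\epsilon\gap_k/8$. So the loop ends, every requested encoding error exceeds $\epsilon\gap_k/48$, and every failure parameter exceeds $\epsilon\gap_k\delta/(48a)$. The sum of $1/r$ over the executed rounds is geometric, and is at most $24/(\epsilon\gap_k)$. Adding up the costs in Lemma \ref{lemma:comp}, and reusing the qubits, gives the stated bounds.

By the right inequality, $4r\leq\epsilon\gap_k$ when the loop ends. At that point $\widetilde\lambda_k\in[\lambda_k-2r,\lambda_k]$ and $\widetilde\lambda_{k+1}\in[\lambda_{k+1},\lambda_{k+1}+2r]$. Hence $|\widetilde\mu_k-\mu_k|\leq r$ and $|\widetilde\gap_k-\gap_k|\leq4r$, and \eqref{eq:goal} follows.
\end{proof}

It remains only to compare formulas. The cost expressions of \cite{CVS} presuppose $a=\Omega(1)$, since their derivation replaces the scaling factor $a+|h|$ of a shifted matrix, with $|h|$ as large as $1/2$, by $O(a)$. Some such normalization is unavoidable in \eqref{eq:old}. If $\matH$ and $a$ are scaled towards zero, then $\epsilon_1$ stays fixed, and an encoding with that error eventually need not carry any information about $\matH$. Theorem \ref{theorem:main} itself holds for every $a\geq\|\matH\|$.

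\begin{corollary}\label{corollary:old}
In Theorem \ref{theorem:main}, let $\|\matH\|\leq1/2$ and $a=\Omega(1)$. Then the costs are within the total bound \eqref{eq:old}, and within each itemized bound of \cite[Theorem 3.1]{CVS}.
\end{corollary}
\begin{proof}
We have $\gap_k\leq1$ and $\epsilon_1=O(\epsilon\gap_k)$. So encodings with error $\epsilon_1$, for a suitable implied constant, are accurate enough for every call. Since $a/(\epsilon\gap_k)\geq1/2$, the total $O\big((\qcost(\matU_{\matH};\epsilon_1)+b)Q\big)$ is within \eqref{eq:old}.

The itemized statement allows at least our number of qubits, and we make no state preparation queries. For the counting steps of its two phases alone, it allows $O(A_1)$ and $O(A_2)$ queries, with $O(b)$ other gates per query, where
\[
A_1=\frac{a^2N}{\gap_k}\log(N)\log\frac1{\gap_k\delta}\log\frac1{\gap_k},
\qquad
A_2=\frac{a^2N}{\epsilon^2\gap_k}\log(N)\log\frac1\delta.
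\]
The respective encoding errors are $\Theta(\gap_k^2/(a^2N))$ and $\epsilon_1$. Write $L=\log\frac a{\epsilon\gap_k\delta}$. If $\log(1/\gap_k)\leq1/\epsilon$, then $L=O(\frac a\epsilon\log\frac1\delta)$, so $Q=O(A_2)$. Otherwise $1/\epsilon<\log(1/\gap_k)\leq1/\gap_k$, so $L=O(a\log\frac1{\gap_k\delta})$ and $Q=O(A_1)$. In that case $\epsilon\gap_k>\gap_k^2$, so the first-phase encodings are accurate enough.
\end{proof}

\section{Complexity in QRAM}\label{section:qram}

Suppose that $\|\matH\|\leq1/2$ and that $\matH$ is stored in the quantum-accessible data structure of Kerenidis and Prakash \cite{KP}. Then $\QENC_{a,b}$ is available with $a=\|\matH\|_F$ (the Frobenius norm), $b=O(\log N)$ and cost $O(\polylog(N/\epsilon_{\rm enc}))$ \cite{CGJ,GSLW}. This result is used only in the present section. The data structure is built once, with $O(N^2\polylog N)$ classical operations, which are not included below.

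\begin{corollary}
For such a matrix, under the hypotheses of Theorem \ref{theorem:main}, Algorithm \ref{algorithm:gap} solves Problem \ref{problem:gap} with probability at least $1-\delta$ and total complexity
\[
O\left(\frac{N^{3/2}}{\epsilon\gap_k}\polylog(N,\epsilon^{-1},\gap_k^{-1},\delta^{-1})\right).
\]
\end{corollary}
\begin{proof}
Substitute $a=\|\matH\|_F\leq\sqrt N/2$ and the above encoding cost in Theorem \ref{theorem:main}.
\end{proof}

The corresponding bound in \cite{CVS} has leading factor $N^2/(\epsilon^2\gap_k^2)$.

\section{Conclusion}\label{section:conclusion}

Locating a spectral gap does not require exact eigenvalue counts. A smoothed count already compares $\lambda_j$ with an arbitrary threshold, and the construction that produces the count also reads it out. Together with one bisection loop, this gives the theorem of \cite{CVS} from first principles, at a lower cost.

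\end{document}
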